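\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Tail Approximation for the\\ Largest Eigenvalue of White Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Leder and Xu found the sharp asymptotics of the upper tail of the largest eigenvalue of a white Wishart matrix when the dimension $p$ is much larger than the sample size $n$. We give a short proof of their theorem, for every $\beta>0$. It uses only the eigenvalue density, the formulas of Stirling and Taylor, and one integration by parts. It also relaxes their condition $p/n^{5/3}\to\infty$ to $p/n^{3/2}\to\infty$ and recovers the efficiency of their importance sampling algorithm. By adding the Poincar\'e inequality, we show that their sampling measure approaches the conditional law in total variation whenever $p/n\to\infty$, which confirms a conjecture of theirs.
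\end{abstract}

\section{Introduction}

A standard test of the hypothesis that a Gaussian population has identity covariance rejects when the top eigenvalue of the sample covariance matrix is large. If many such tests are run together, the relevant $p$-values lie far in the tail of the null distribution. They must then be computed with small relative error, which neither a weak limit theorem nor a large deviation principle provides. This paper studies that tail when there are many more variables than observations.

\subsection{Problem setting and related studies}

Let $\beta>0$ and $p\ge n$, and put $a=\beta(p-n+1)/2-1$. The ordered points $\lambda_1>\dots>\lambda_n>0$ of the $\beta$-Laguerre ensemble have density
\begin{equation}\label{density}
g_{n,p}(\lambda_1,\dots,\lambda_n)
=n!\,c_{n,p}\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_{i=1}^n\lambda_i^a e^{-\lambda_i/2},
\end{equation}
where
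\[
c_{n,p}=2^{-\beta np/2}\prod_{j=1}^n
\frac{\Gamma(1+\beta/2)}{\Gamma(1+\beta j/2)\,\Gamma(\beta(p-n+j)/2)}.
\]
We call this law $P$. The values $\beta=1,2,4$ give the nonzero eigenvalues of real, complex and quaternion white Wishart matrices. Our subject is $P(\lambda_1>px)$ for fixed $x>\beta$ as $p/n\to\infty$.

The exponential rate of this probability was found by \citet{JL}. \citet{JLX} determined its exact asymptotics for $p/n^{5/3}\to\infty$, bounded the error of their formula for $p/n\to\infty$, and constructed an efficient Monte Carlo estimator. Their ``three-step peeling'' argument confines $\lambda_1/p$ to a shrinking window at $x$, and all the other $\lambda_i/p$ to a shrinking window at $\beta$. An exponential moment is then evaluated in the matrix model of \citet{DE}. The tail formula rests on eight auxiliary lemmas, and the efficiency theorem needs a ninth. \citet{MW} adapted this approach to the $\beta$-Jacobi ensemble, again with the exponent $5/3$. We know of no other proof in this regime.

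For $p$ proportional to $n$, \citet{F} obtained the asymptotics of the eigenvalue density outside the limiting spectrum. He writes the density as a moment of the characteristic polynomial and appeals to the expansion theorem of \citet{BG}. See \citet{BN} for the Gaussian ensembles.

\subsection{Our contributions}

We derive both the tail formula and the efficiency theorem from two short lemmas. Neither involves a shrinking window or a matrix model.

The first lemma caps $\lambda_2,\dots,\lambda_n$ at one fixed level between $p\beta$ and $px$. Capping can only increase the likelihood ratio, and it changes nothing outside an exponentially unlikely event. This reduces both theorems to the Laplace transform of a bounded linear statistic. The second lemma computes that transform from a single integration by parts identity. Its error terms carry a factor $n/p$, so the identity itself controls them, and no prior information on the location of the eigenvalues is needed.

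The ingredients have precedents. The factorization \eqref{factor}, Algorithm~\ref{alg} and the passage from second moments to total variation are taken from \citet{JLX}. Truncating the logarithm is a familiar device in large deviation proofs \citep[Section~2.6]{AGZ}. Computing a Laplace transform by integrating by parts under a tilted law is the loop equation method of \citet{J}; see \citet{FRW} for the Laguerre loop equations. Our observation is that, for $p/n\to\infty$, the simplest forms of these devices suffice.

Section~\ref{main} states the results and Section~\ref{proofs} deduces them from the two lemmas, which are proved in Appendix~\ref{app}. We do not revisit the proportional regime or the smallest eigenvalue.

Throughout, $\beta>0$ and $x>\beta$ are fixed and
\[
\eps=n/p\to0.
\]
The size $n\ge1$ may stay bounded unless we say otherwise. All estimates are for sufficiently small $\eps$; in particular $a>0$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\beta$ and $x$. We write $u\wedge v$ and $u\vee v$ for the minimum and maximum.

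\section{Main results}\label{main}

\subsection{Efficiency criteria}

Let $L_p$ be an unbiased estimator of $P(\lambda_1>px)$ under a sampling measure $Q$. It is \emph{strongly efficient} if $E^Q[L_p^2]=O(P(\lambda_1>px)^2)$, and \emph{asymptotically efficient} if $\log E^Q[L_p^2]\sim2\log P(\lambda_1>px)$. Since the probability tends to zero, the first property implies the second. The ideal sampling measure, which gives zero variance, is the conditional law $P^*=P(\,\cdot\mid\lambda_1>px)$.

\subsection{Tail probability approximation}

Let $I(x)=\frac12\{x-\beta-\beta\log(x/\beta)\}$, which is positive for $x>\beta$, and let
\begin{align*}
B_{n,p,\beta}(x)={}&-pI(x)+\frac{\beta n}{2}\log\frac{ep(x-\beta)^2}{\beta xn}
-\frac{\beta^3n^2}{2(x-\beta)^2p}\\
&+\log\frac{\Gamma(1+\beta/2)\,(2x)^{\beta/2}\,n^{1/2}}{\pi(x-\beta)^{\beta+1}\,p^{(\beta+1)/2}}.
\end{align*}
This is the function in Theorem~1 of \citet{JLX}, with its terms regrouped. Let $r_n$ be the remainder in Stirling's formula
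\[
\log\Gamma\Big(1+\frac{\beta n}2\Big)=\frac{\beta n}{2}\log\frac{\beta n}{2e}+\frac12\log(\pi\beta n)+r_n,
\]
so that $0<r_n<1/(6\beta n)$, and $r_n\sim1/(6\beta n)$ as $n\to\infty$.

\begin{theorem}\label{thm1}
Let $x>\beta$. If $p/n\to\infty$, then
\begin{equation}\label{tail}
\log P(\lambda_1>px)=B_{n,p,\beta}(x)-r_n+O\Big(\frac np+\frac{n^3}{p^2}\Big).
\end{equation}
In particular, if $n\to\infty$ and $p/n^{3/2}\to\infty$, then
\[
P(\lambda_1>px)\sim\exp\big(B_{n,p,\beta}(x)\big).
\]
\end{theorem}

\begin{remark}
Theorem~1 of \citet{JLX} makes two assertions as $n\to\infty$. The first is the equivalence above under the stronger condition $p/n^{5/3}\to\infty$. The second is that, for $p/n\to\infty$,
\begin{equation}\label{old}
\log P(\lambda_1>px)=B_{n,p,\beta}(x)+O(n^{5/2}/p^{3/2}).
\end{equation}
As $n/p$ is the geometric mean of $1/n$ and $n^3/p^2$, formula \eqref{tail} bounds the error in \eqref{old} by $O(1/n+n^3/p^2)$. This proves \eqref{old} as written when $p=O(n^{7/3})$, and with an added $O(1/n)$ in all cases. The added term cannot be dropped. If $p/n^{7/3}\to\infty$, then by \eqref{tail} the error is asymptotic to $-1/(6\beta n)$, whereas $n^{5/2}/p^{3/2}=o(1/n)$. In that range \eqref{old} must be read as holding up to a vanishing term.
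\end{remark}

\subsection{Efficiency of the simulation method}

The exponent $a$ is the same for $(n,p)$ and $(n-1,p-1)$. Hence, for $\lambda_1>\dots>\lambda_n>0$, \eqref{density} gives
\begin{equation}\label{factor}
g_{n,p}(\lambda_1,\dots,\lambda_n)
=nA_n\lambda_1^ae^{-\lambda_1/2}\prod_{i=2}^n(\lambda_1-\lambda_i)^\beta\cdot
g_{n-1,p-1}(\lambda_2,\dots,\lambda_n),
\end{equation}
where
\[
A_n=\frac{c_{n,p}}{c_{n-1,p-1}}
=\frac{2^{-\beta(n+p-1)/2}\,\Gamma(1+\beta/2)}{\Gamma(1+\beta n/2)\,\Gamma(\beta p/2)}.
\]

\begin{algorithm}[Jiang, Leder and Xu]\label{alg}
Put $J=(x-\beta)/(2x)$.

\emph{Step 1.} Draw $(\lambda_2,\dots,\lambda_n)$ from the density $g_{n-1,p-1}$.

\emph{Step 2.} Draw an independent exponential variable $U$ with rate $J$, and set $\lambda_1=(px\vee\lambda_2)+U$.
\end{algorithm}

For $n=1$ we skip Step~1 and put $\lambda_2=0$. Let $Q$ be the law of the output. Its density is $Je^{-JU}g_{n-1,p-1}$ on the set of ordered vectors with $\lambda_1>px$, and zero elsewhere. By \eqref{factor}, the likelihood ratio $dP/dQ$ on that set is
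\begin{equation}\label{L}
L_p=nA_nJ^{-1}e^{JU}\lambda_1^ae^{-\lambda_1/2}\prod_{i=2}^n(\lambda_1-\lambda_i)^\beta,
\end{equation}
and $E^Q[L_p]=P(\lambda_1>px)$.

\begin{theorem}\label{thm2}
Let $x>\beta$. If $p/n\to\infty$, then
\[
\frac{E^Q[L_p^2]}{P(\lambda_1>px)^2}=1+O\Big(\frac np\Big)
\qquad\text{and}\qquad
\sup_A|Q(A)-P^*(A)|=O\Big(\sqrt{\frac np}\,\Big),
\]
where $A$ ranges over Borel sets. In particular, $L_p$ is strongly efficient.
\end{theorem}

\begin{remark}\label{rem2}
Theorem~2 of \citet{JLX} states that (i) the ratio tends to $1$ and the distance to $0$ if $p/n^{5/3}\to\infty$; (ii) $L_p$ is strongly efficient if $n^{5/3}/p=O(1)$; and (iii) $L_p$ is asymptotically efficient if $p/n\to\infty$. Their Remark~3 conjectures that the distance tends to $0$ when $p$ is of order $n^{1+\eta}$, for any $\eta>0$. Theorem~\ref{thm2} contains all four statements.
\end{remark}

\section{Proof of Theorems}\label{proofs}

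\paragraph{Outline of Proofs.}
Under $Q$ we expect $\lambda_1$ to be near $px$ and the other eigenvalues to be near $p\beta$. Substituting these values and $U=0$ in \eqref{L} gives the constant
\[
K=nA_nJ^{-1}(px)^ae^{-px/2}(px-p\beta)^{\beta(n-1)}.
\]
By Stirling's formula,
\[
\log A_n=-\frac{\beta p}2\log\frac{\beta p}e-\frac{\beta n}2\log\frac{\beta n}e
+\frac12\log\frac pn+\log\frac{2^{\beta/2}\Gamma(1+\beta/2)}{2\pi}-r_n+O(1/p),
\]
and collecting terms yields
\begin{equation}\label{K}
\log K=B_{n,p,\beta}(x)+\frac{\beta^3n^2}{2(x-\beta)^2p}-r_n+O(1/p)=-pI(x)+o(p).
\end{equation}
To account for the spread of $\lambda_2,\dots,\lambda_n$, fix the cap $b=(x+\beta)/2$ and define
\[
f(z)=\beta\log\frac{x-(z\wedge b)}{x-\beta},\qquad H=\sum_{i=2}^nf(\lambda_i/p).
\]
The function $f$ is bounded and Lipschitz on $[0,\infty)$, and constant on $[b,\infty)$. In particular $|H|\le Cn$. The first lemma replaces $L_p$ by $Ke^H$, and the second evaluates the moments of $e^H$.

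\begin{lemma}\label{lem1}
For $k=1,2$, we have $E^Q[L_p^k]=(1+O(\eps))\,K^kE^Q[e^{kH}]$.
\end{lemma}

\begin{lemma}\label{lem2}
For $k=1,2$, we have $\displaystyle\log E^Q[e^{kH}]=-\frac{k\beta^3n^2}{2(x-\beta)^2p}+O(\eps+n\eps^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemma~\ref{lem1} with $k=1$ gives
\[
\log P(\lambda_1>px)=\log K+\log E^Q[e^H]+O(\eps).
\]
Inserting \eqref{K} and Lemma~\ref{lem2}, we obtain \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $V=E^Q[L_p^2]/(E^Q[L_p])^2$. Since $dP^*/dQ=L_p/E^Q[L_p]$, the Cauchy--Schwarz inequality gives
\[
|Q(A)-P^*(A)|\le E^Q\Big|\frac{L_p}{E^Q[L_p]}-1\Big|\le\sqrt{V-1}.
\]
It therefore suffices to estimate $V$. By Lemma~\ref{lem1},
\begin{equation}\label{V}
V=(1+O(\eps))\frac{E^Q[e^{2H}]}{(E^Q[e^H])^2}.
\end{equation}
Lemma~\ref{lem2} now gives $\log V=O(n/p+n^3/p^2)$. This is $o(p)$, while $\log P(\lambda_1>px)\sim-pI(x)$, and it is $o(1)$ if $p/n^{3/2}\to\infty$. Statements (i)--(iii) of Remark~\ref{rem2} are thus already proved.

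For the stronger bound $V=1+O(\eps)$ we use the Poincar\'e inequality of \citet{BL}, in the following form \citep[see][Section~3.1]{CL}. If a probability density on $\mathbb R^d$ is proportional to $e^{-|\sigma|^2/2-W(\sigma)}$, with $W:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex, then $\operatorname{Var}(F)\le E|\nabla F|^2$ for every bounded Lipschitz function $F$.

Under $Q$, the variables $\sigma_i=\sqrt{\lambda_i}$, $2\le i\le n$, have density proportional to
\[
e^{-|\sigma|^2/2}\prod_i\sigma_i^{2a+1}\prod_{i<j}(\sigma_i-\sigma_j)^\beta(\sigma_i+\sigma_j)^\beta
\]
on the convex cone $\sigma_2>\dots>\sigma_n>0$. Every factor after the first is a positive power of a positive linear function, so the inequality applies. Because $f'$ is bounded and vanishes beyond $b$, we have $\partial H/\partial\sigma_i=2\sigma_if'(\sigma_i^2/p)/p=O(p^{-1/2})$. Hence $|\nabla H|^2\le C\eps$, and the choice $F=e^H$ gives
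\[
E^Q[e^{2H}]-(E^Q[e^H])^2\le C\eps\,E^Q[e^{2H}].
\]
Together with \eqref{V}, this shows that $V=1+O(\eps)$.
\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem1}]
\emph{Step 1: pointwise bounds.} Given $\lambda_2,\dots,\lambda_n$, define $\varphi(v)$ for $v\ge0$ by
\[
e^{\varphi(v)}=nA_nJ^{-1}(px+v)^ae^{-(px+v)/2}\prod_{i=2}^n\big(px+v-(\lambda_i\wedge pb)\big)^\beta.
\]
Then $e^{\varphi(0)}=Ke^H$, and
\[
\varphi'(v)=\frac a{px+v}-\frac12+\sum_{i=2}^n\frac{\beta}{px+v-(\lambda_i\wedge pb)}
=-J-\frac{\beta v}{2x(px+v)}+O(\eps).
\]
The error is uniform in $v$ and in the eigenvalues, because $a=\beta p/2+O(n)$ and every denominator in the sum is at least $p(x-b)$. As $1/p\le\eps$, it follows that
\begin{equation}\label{slope}
-J-C\eps(1+v)\le\varphi'(v)\le-J+C\eps<0.
\end{equation}
Capping can only increase the factors $\lambda_1-\lambda_i$ in \eqref{L}. Moreover $\varphi$ decreases and $\lambda_1-px\ge U$. Therefore
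\[
L_p\le e^{\varphi(\lambda_1-px)+JU}\le e^{\varphi(U)+JU},
\]
with equality throughout when $\lambda_2\le pb$. Integrating \eqref{slope} over $[0,U]$, we get
\[
Ke^H\,e^{-C\eps(U+U^2)}\,1_{\{\lambda_2\le pb\}}\le L_p\le Ke^H\,e^{C\eps U}.
\]
The variable $U$ is exponential with a fixed rate and independent of $\lambda_2,\dots,\lambda_n$. Taking $k$th moments, and using $e^{-t}\ge1-t$ on the left, we obtain
\begin{equation}\label{sandwich}
(1-C\eps)K^kE^Q[e^{kH};\lambda_2\le pb]\le E^Q[L_p^k]\le(1+C\eps)K^kE^Q[e^{kH}].
\end{equation}

\emph{Step 2: the cap is rarely reached.} We may assume $n\ge2$. The upper bound in \eqref{sandwich} with $k=1$, together with \eqref{K} and $|H|\le Cn$, shows that
\[
P(\lambda_1>px)\le e^{-pI(x)+o(p)}
\]
for every fixed $x>\beta$. Under $Q$, $\lambda_2$ is the largest point of the ensemble with parameters $(n-1,p-1)$. We may thus apply this bound with $(n-1,p-1,b)$ in place of $(n,p,x)$, and find
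\[
\frac{E^Q[e^{kH};\lambda_2>pb]}{E^Q[e^{kH}]}
\le e^{Cn}\,Q\big(\lambda_2>(p-1)b\big)\le e^{-pI(b)+o(p)}\le\frac1p\le\eps.
\]
So the restriction $\lambda_2\le pb$ can be removed from \eqref{sandwich}, at the cost of increasing $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Put $z_i=\lambda_i/p$; all indices run from $2$ to $n$. As $H$ is symmetric, we may forget the ordering. For $0\le s\le2$, let $E_s$ denote expectation under the probability density
\[
\rho_s\ \propto\ \prod_{i<j}|z_i-z_j|^\beta\prod_iz_i^a\,e^{-pz_i/2+sf(z_i)}
\qquad\text{on }(0,\infty)^{n-1}.
\]
Then $\frac d{ds}\log E^Q[e^{sH}]=E_sH$, so it suffices to prove that, uniformly in $s$,
\begin{equation}\label{goal}
E_sH=-\frac{\beta^3}{2(x-\beta)^2}\,n\eps+O(\eps+n\eps^2).
\end{equation}

\emph{Step 1: integration by parts.} Let $h(z)$ be one of the three functions
\[
1,\qquad z-\beta,\qquad \frac{f(z)}{z-\beta}.
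\]
Each is Lipschitz on $[0,\infty)$ and smooth near $\beta$. For the third, this uses that $f$ is analytic at $\beta$ and $f(\beta)=0$.

The function $z_ih(z_i)\rho_s$ is absolutely continuous in $z_i$ and vanishes at $0$ and $\infty$. Its derivative is integrable on $(0,\infty)^{n-1}$, since each term has at most one singular factor $|z_i-z_j|^{\beta-1}$ and $\beta>0$. Hence $\sum_i\int\partial_i\{z_ih(z_i)\rho_s\}\,dz=0$, that is,
\begin{multline*}
E_s\sum_i\Big\{\Big(a+1-\frac{pz_i}2+sz_if'(z_i)\Big)h(z_i)+z_ih'(z_i)\Big\}\\
+\beta E_s\sum_{i<j}\frac{z_ih(z_i)-z_jh(z_j)}{z_i-z_j}=0.
\end{multline*}
Multiply by $2$ and use
\[
2\,\frac{zh(z)-wh(w)}{z-w}=h(z)+h(w)+\kappa(z,w),
\qquad \kappa(z,w):=(z+w)\frac{h(z)-h(w)}{z-w}.
\]
Each index lies in $n-2$ pairs, and $2(a+1)+\beta(n-2)=\beta p-\beta$. We arrive at
\begin{equation}\label{loop}
p\,E_s\sum_i(z_i-\beta)h(z_i)=\beta E_s\sum_{i<j}\kappa(z_i,z_j)+E_s\sum_i\tau(z_i),
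\end{equation}
where $\tau(z)=2zh'(z)+2szf'(z)h(z)-\beta h(z)$.

\emph{Step 2: expansion at $\beta$.} Since $h$ is Lipschitz and $f'$ is bounded and vanishes beyond $b$, we have $\tau(z)=O(1+z)=O(1+(z-\beta)^2)$. Also, for some constant $d_h$ and all $z,w\ge0$,
\[
\kappa(z,w)=2\beta h'(\beta)+d_h\{(z-\beta)+(w-\beta)\}+O\big((z-\beta)^2+(w-\beta)^2\big).
\]
Near $(\beta,\beta)$ this is Taylor's formula for the smooth symmetric function $\kappa$. Away from that point it holds because $|\kappa(z,w)|\le C(z+w)$, so that the error term dominates all the others. Put
\[
M_1=E_s\sum_i(z_i-\beta),\qquad M_2=E_s\sum_i(z_i-\beta)^2,\qquad R=1+|M_1|+M_2<\infty.
\]
There are $n^2/2+O(n)$ pairs $i<j$, so the right side of \eqref{loop} is $\beta^2h'(\beta)n^2+O(nR)$. Dividing by $p$,
\begin{equation}\label{master}
E_s\sum_i(z_i-\beta)h(z_i)=\beta^2h'(\beta)\,n\eps+O(\eps R).
\end{equation}

\emph{Step 3: the three choices of $h$.} For $h=1$ and $h=z-\beta$, equation \eqref{master} reads
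\[
M_1=O(\eps R),\qquad M_2=\beta^2n\eps+O(\eps R).
\]
Thus $R\le1+\beta^2n\eps+C\eps R$, and since $\eps$ is small, $R=O(1+n\eps)$. For $h=f(z)/(z-\beta)$, the left side of \eqref{master} is $E_sH$, and
\[
h'(\beta)=\frac{f''(\beta)}2=-\frac{\beta}{2(x-\beta)^2}.
\]
With the bound on $R$, this is \eqref{goal}.
\end{proof}

\end{document}
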